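\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\bM}{\mathbf M}
\newcommand{\bH}{\mathbf H}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bA}{\mathbf A}
\newcommand{\bF}{\mathbf F}
\newcommand{\bw}{\mathbf w}
\newcommand{\ff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\begin{document}
\begin{frontmatter}

\title{The Worst-Case Number of Budget Regimes\\ in D-optimal Design with Size and Cost Constraints}
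\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an experiment is limited both in its number of trials and in its total cost. The support of the approximate D-optimal design then depends on the budget, and we determine how often it can change. Let $k=\lceil m(m+1)/4\rceil$ and $n>3k$. In the worst case over all regressors and costs, with $m$ parameters and at most $n$ design points, the number of budget intervals of constant support lies between $(n/(2k))^k$ and $(Cn/k)^k$, where $C$ is an absolute constant. For $m\ge2$, the lower bound needs only two cost levels, which may be prescribed. With more levels, the changes can be spread evenly between a budget and its double. We also show that, when $m$ is part of the input, it is NP-hard to decide whether a design point is used by an optimal design for some budget in a given interval. The lower bounds concern designs of efficiency exactly one.
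\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that the trials of an experiment are to be allocated to the points of a finite set $\X$. Each point $x$ has a cost $c_x>0$ and a non-zero regressor $\ff(x)\in\R^m$, and the regressors span $\R^m$. We call these data an \emph{instance}. An approximate design is a vector $\bw$ of non-negative weights, and its support is the set of points with $w_x>0$. Its information matrix and its $D$-criterion are
\[
 \bM(\bw):=\sum_{x\in\X}w_x\ff(x)\ff^\top(x),\qquad \phi(\bw):={\det}^{1/m}\bM(\bw).
\]
If at most $N$ trials can be run and at most $B$ can be spent, we put $b:=B/N$, call $b$ the \emph{budget}, and solve
\begin{equation}\label{eq:P}
 \max\Big\{\phi(\bw):\ \bw\ge\mathbf 0,\ \sum_{x\in\X}w_x\le1,\ \sum_{x\in\X}c_xw_x\le b\Big\}.
\end{equation}
The function $\phi$ is concave and homogeneous, and the optimal information matrix is unique and non-singular; see \cite{Puk}.

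Harman and Benkov\'a \cite{HB} studied \eqref{eq:P} for a fixed budget, normalized to $b=1$. They gave an equivalence theorem, a barycentric algorithm, and a rule in the spirit of \cite{HP} for deleting points that support no optimal design. They also solved a two-point instance for all budgets by a formula with three cases.

The budget is often undecided when an experiment is planned. Under either constraint alone this is harmless, because a change of the limit only rescales the optimal design. Under both constraints the support moves. It is therefore natural to ask how far the results of \cite{HB} can be made uniform in the budget. How many cases can a solution for all budgets require? Can the deletion of points be done once for a whole range of budgets?

To make the first question precise, call an interval of budgets a \emph{regime} if one fixed subset of $\X$ is the support of an optimal design for every $b$ in the interval. One-point intervals are allowed. The \emph{number of regimes} of an instance is the least number of regimes that partition $(0,\infty)$. Let $R(m,n)$ be its maximum over all instances with $m$ parameters and at most $n$ points. Throughout the paper,
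\[
 D:=\frac{m(m+1)}2,\qquad k:=\Big\lceil\frac D2\Big\rceil .
\]
Our main result is that, for an absolute constant $C$, all $m\ge1$ and all $n>3k$,
\begin{equation}\label{eq:main}
 \Big(\frac n{2k}\Big)^k\le R(m,n)\le\Big(\frac{Cn}k\Big)^k .
\end{equation}
Thus, the worst case has the exact order $n^2$ for two parameters, $n^5$ for four and $n^{11}$ for six. As for the second question, we show that a deletion that is valid for one budget can be invalid for an exponentially close one. Moreover, if $m$ is part of the input, it is NP-hard to identify the points that can be deleted for a whole interval of budgets.

The trade-off between information and cost is commonly explored by varying a Lagrange multiplier or a penalty coefficient; see \cite{CF} and \cite{Pro}. For $c$-optimality, a connection with the lasso is developed in \cite{SP}. We are not aware of an earlier bound on the number of support changes for $D$-optimality.

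Long solution paths are well known elsewhere. Following Klee and Minty \cite{KM}, Murty \cite{Mur} showed that a parametric linear program can have exponentially many breakpoints. Similar examples exist for support vector machines \cite{GJM} and for the lasso \cite{MY}. Disser and Skutella \cite{DS} observed that such a path can enumerate the candidate solutions of an NP-complete problem, and we borrow this idea for our hardness result.

The closest earlier result is due to Amenta and Ziegler \cite{AZ}, with a second construction by Shewchuk \cite{She}. For fixed $d$, a plane can cross the order of $n^{\lfloor d/2\rfloor}$ facets of a $d$-dimensional polytope with $n$ vertices. The polytope behind \eqref{eq:P} has $d\le D+1$, but its vertices $(\ff(x)\ff^\top(x),c_x)$ are confined to a variety of dimension only $m+1$, so this result cannot be applied to it. Writing a linear program on the diagonal of $\bM(\bw)$ avoids the difficulty, but gives an exponent of only about $m/2$. We show that rank-one matrices can make use of all $D$ entries, with no loss in the exponent.

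Section \ref{sec:results} states the bounds and their consequences for the deletion of points. Section \ref{sec:construction} describes the construction, and Section \ref{sec:example} works out a case with two parameters. Section \ref{sec:remarks} collects further remarks, and the remaining proofs are in Section \ref{sec:appendix}. We end the introduction with the simplest instance in which the support moves.

\begin{Example}\label{ex:one}
Let $m=1$, $\X=\{1,\dots,n\}$, $f(x)=\sqrt x$ and $c_x=x^2$. Let $i^2<b<(i+1)^2$ for an integer $1\le i<n$. We have $(2i+1)x\le i(i+1)+x^2$ on $\X$, with equality only at $i$ and $i+1$. Hence every feasible design satisfies $(2i+1)\phi(\bw)\le i(i+1)+b$, and equality holds only for the design on $\{i,i+1\}$ of size one and cost $b$. As the budget grows, the support passes once from the cheapest point to the most expensive one. By \eqref{eq:main}, this behaviour does not extend to all instances with $m\ge2$.
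\end{Example}

\section{Bounds on the number of regimes}\label{sec:results}

The upper bound holds for every instance, including those with non-unique optimal designs.

\begin{Theorem}\label{thm:upper}
There is an absolute constant $C$ such that $R(m,n)\le(Cn/k)^k$ for all $m\ge1$ and $n\ge k$.
\end{Theorem}

For a design with a non-singular information matrix, let $d_x(\bw):=\ff^\top(x)\bM^{-1}(\bw)\ff(x)$. We call a budget $b$ \emph{non-degenerate} if \eqref{eq:P} has a unique solution $\bw^*$, its support has $D+1$ points, both constraints hold with equality, and for some $\lambda>0$
\begin{equation}\label{eq:cert}
 d_x(\bw^*)\le m\,\frac{1+\lambda c_x}{1+\lambda b}\qquad(x\in\X),
\end{equation}
with equality exactly on the support. Both lower bounds use only such budgets.

\begin{Theorem}\label{thm:even}
Let $m\ge1$ and $q\ge2$ be integers. There is an instance with $m$ parameters and at most $k(q+1)+1$ points for which the equally spaced budgets
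\[
 b_r:=1+(r-\tfrac12)\,q^{-k},\qquad r=1,\dots,q^k,
\]
are non-degenerate and have pairwise different optimal supports.
\end{Theorem}

\begin{Theorem}\label{thm:two}
Let $m\ge2$ and $q\ge2$ be integers, and let $0<c_-<c_+$. There is an instance with $m$ parameters, at most $k(q+1)+1$ points and all costs in $\{c_-,c_+\}$, for which $q^k$ budgets in $(c_-,c_+)$ are non-degenerate and have pairwise different optimal supports.
\end{Theorem}

For $n>3k$, take $q:=\lfloor(n-1)/k\rfloor-1$. Then $q\ge2$ and $k(q+1)+1\le n\le k(q+2)\le2kq$. This gives the main result.

\begin{Corollary}
The bounds \eqref{eq:main} hold for all $m\ge1$ and $n>3k$. If $m\ge2$, they remain valid when the costs are restricted to any two distinct positive values.
\end{Corollary}

For instance, ten parameters and $85$ design points suffice for $2^{28}$ different optimal supports.

We turn to the deletion rule in Theorem 2 of \cite{HB}. It works with the extreme points of the set of designs of size one and cost $b$. Applied at an optimal design $\bw^*$, it deletes $x$ if every such extreme design containing $x$ gives $d_\cdot(\bw^*)$ a mean smaller than $m$. By \eqref{eq:cert}, at a non-degenerate budget it deletes all points outside the support. The supports in Theorem \ref{thm:even} are different and have the same cardinality. Therefore, at \emph{each} budget $b_r$, the rule deletes a point that is indispensable at the neighbouring budget, which is only $q^{-k}$ away.

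One might look instead for a rule that takes an interval of budgets and deletes exactly the points that are redundant throughout it. Unless $\mathrm P=\mathrm{NP}$, no such rule runs in polynomial time.

\begin{Theorem}\label{thm:hard}
The following problem is NP-hard. The input is an instance with rational regressors and costs (with $m$ not fixed), a point $x^*\in\X$, and a closed interval of budgets with rational endpoints. The question is whether $x^*$ belongs to the support of an optimal design for some budget in the interval.
\end{Theorem}

\section{Construction of instances with many regimes}\label{sec:construction}

The construction has three parts. We first turn linear programs with rank-one columns into design problems. We then describe a linear program with many optimal bases. Finally, we approximate its columns by rank-one columns without wasting dimensions.

Consider the minimization of $\sum_xa_x\omega_x$ subject to $\sum_x\omega_x\bA_x=\mathbf t$ and $\omega_x\ge0$. We call the vectors $\bA_x$ the \emph{columns}, the numbers $a_x$ the \emph{penalties}, and $\mathbf t$ the \emph{target}. A set $I$ of indices is a \emph{strict basis} if
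\begin{itemize}
\item[(a)] the columns $\bA_x$, $x\in I$, form a basis of the ambient space;
\item[(b)] all coordinates of $\mathbf t$ in this basis are positive;
\item[(c)] the linear functional $\Lambda$ with $\Lambda(\bA_x)=a_x$ for $x\in I$ satisfies $\Lambda(\bA_x)<a_x$ for $x\notin I$.
\end{itemize}
These conditions are preserved by linear changes of coordinates, and by sufficiently small perturbations of the columns and the target.

Let $\Sym^m$ be the $D$-dimensional space of symmetric $m\times m$ matrices, and let $\gamma(c):=c/(1+c)$. Given a positive definite matrix $\bM_0$, non-zero vectors $\bg_x\in\R^m$ and costs $c_x>0$, define
\begin{equation}\label{eq:columns}
 \ell_x:=\frac1m\,\bg_x^\top\bM_0^{-1}\bg_x,\qquad
 \bA_x:=\big(\bg_x\bg_x^\top,\ \gamma(c_x)\ell_x\big)\in\Sym^m\times\R .
\end{equation}

\begin{Proposition}\label{prop:embed}
Let $b>0$, and let $I$ be a strict basis for the columns \eqref{eq:columns}, penalties $a_x$ and the target $(\bM_0,\gamma(b))$. For all sufficiently small $\eta>0$, the budget $b$ is non-degenerate, with optimal support $I$, in the instance with the costs $c_x$ and the regressors
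\begin{equation}\label{eq:regressors}
 \ff(x):=\Big(\frac{1+c_x}{\ell_x+\eta a_x}\Big)^{1/2}\bg_x .
\end{equation}
\end{Proposition}

The regressors \eqref{eq:regressors} depend on neither $b$ nor $I$, so one instance serves any finite number of budgets. Note also that if $(\bM_0,z)=\sum_x\omega_x\bA_x$ with $\omega_x\ge0$, then $\sum_x\omega_x\ell_x=1$, and $z$ is a weighted mean of the values $\gamma(c_x)$. In particular, if there are two costs $c_-<c_+$ and both receive positive weight, then
\begin{equation}\label{eq:range}
 z=\gamma(b)\quad\text{for some }b\in(c_-,c_+).
\end{equation}

The linear program that we use is a version of the repeated folding behind \cite{KM}, \cite{Mur} and \cite{AZ}. Its variables are indexed by pairs $(j,i)$, where $j=1,\dots,k$ is the \emph{stage} and $i=0,\dots,q$. Choose numbers $\alpha_{j,0}<\dots<\alpha_{j,q}$ and $\beta_{j,0},\dots,\beta_{j,q}$, and impose the $2k$ equations
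\begin{equation}\label{eq:LP}
\begin{gathered}
 \sum_i\omega_{j,i}=1\quad(1\le j\le k),\qquad \sum_i\alpha_{1,i}\omega_{1,i}=s,\\
 \sum_i\beta_{j,i}\omega_{j,i}-\sum_i\alpha_{j+1,i}\omega_{j+1,i}=0\quad(1\le j<k).
\end{gathered}
\end{equation}
Let $\psi_j$ be the piecewise linear interpolant of the points $(\alpha_{j,i},\beta_{j,i})$. Put $s_1:=s$ and $s_{j+1}:=\psi_j(s_j)$. We say that $s$ has the \emph{address} $(i_1,\dots,i_k)\in\{1,\dots,q\}^k$ if $\alpha_{j,i_j-1}<s_j<\alpha_{j,i_j}$ for all $j$.

\begin{Lemma}\label{lem:fold}
There are penalties $a_{j,i}$ such that, whenever $s$ has an address $(i_1,\dots,i_k)$, the set $\{(j,i_j-1),(j,i_j):1\le j\le k\}$ is a strict basis for \eqref{eq:LP}.
\end{Lemma}

Our standard choice is
\begin{equation}\label{eq:standard}
 \alpha_{j,i}:=-1+2i/q,\qquad\beta_{j,i}:=(-1)^i .
\end{equation}
Each of the $q$ linear pieces of $\psi_j$ then maps onto $[-1,1]$. Consequently, if $[-1,1]$ is cut into $q^k$ equal intervals, their interiors correspond bijectively to the addresses.

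To realize \eqref{eq:LP} by rank-one matrices, we use vectors $\bv_1,\dots,\bv_k$ and the matrices
\[
 \bV_j:=\bv_j\bv_j^\top,\qquad \bW_j:=\bv_j\bv_{j+1}^\top+\bv_{j+1}\bv_j^\top ,
\]
with $\bv_0=\bv_{k+1}=\mathbf 0$. The points of stage $j$ are placed near $\bv_j$:
\begin{equation}\label{eq:g}
 \bg_{j,i}:=\bv_j+\delta\,(\beta_{j,i}\bv_{j+1}-\alpha_{j,i}\bv_{j-1}).
\end{equation}
As $\delta\to0$,
\begin{equation}\label{eq:expansion}
 \bg_{j,i}\bg_{j,i}^\top=\bV_j+\beta_{j,i}\,\delta\bW_j-\alpha_{j,i}\,\delta\bW_{j-1}+O(\delta^2).
\end{equation}
The direction $\bW_j$ is tangent to the set of rank-one matrices at both $\bV_j$ and $\bV_{j+1}$. Hence a single dimension couples the stages $j$ and $j+1$, exactly as in \eqref{eq:LP}. The construction needs only the independence of these matrices, not of the vectors $\bv_j$. This is why there is room for about $m^2/4$ stages.

\begin{Lemma}\label{lem:chain}
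For every $m\ge1$ there are $\bv_1,\dots,\bv_k\in\R^m$ such that the $2k-1$ matrices $\bV_1,\dots,\bV_k,\bW_1,\dots,\bW_{k-1}$ are linearly independent.
\end{Lemma}

In geometric terms, a chain of $k-1$ lines can impose independent conditions on quadrics. Statements of this type are classical, as is the induction by a hyperplane that we use to prove it; cf.\ \cite{Hir}.

If $D$ is odd, the matrices in Lemma \ref{lem:chain} form a basis of $\Sym^m$. If $D$ is even, we complete them to a basis by a matrix $\bV_*=\bv_*\bv_*^\top$. We then add a point $*$ with $\bg_*:=\bv_*$ and $a_*:=0$, append the equation $\omega_*=1$ to \eqref{eq:LP}, and include $*$ in every basis. Terms with the index $*$ are to be omitted if $D$ is odd.

\section{An example with two parameters and two costs}\label{sec:example}

We now prove Theorem \ref{thm:two} for $m=2$, where $D=3$ and $k=2$. Let $T:=(q+1)^2$ and $\bM_0:=\diag(1,T)$. For $i,l=0,\dots,q$, take
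\begin{align*}
 &\text{cheap points:}&&\bg_i:=(1,\beta_i)^\top,&&\text{cost }c_-,&&\text{penalty }\beta_i^4,\\
 &\text{expensive points:}&&\bg'_l:=(\delta l,1)^\top,&&\text{cost }c_+,&&\text{penalty }0,
\end{align*}
where $\beta_i:=(-1)^i(i+1)$. Fix $i,l\in\{1,\dots,q\}$, and let $I$ consist of the cheap points $i-1,i$ and the expensive points $l-1,l$. We claim that, for small $\delta>0$, the set $I$ is a strict basis for some target $(\bM_0,z)$.

The value $\ell_x$ is a linear function of $\bg_x\bg_x^\top$, and $\gamma(c_-)\ne\gamma(c_+)$. Therefore the linear functionals on $\Sym^2\times\R$ can be parametrized by $(\bY,y)\in\Sym^2\times\R$ so that their values on the columns \eqref{eq:columns} are $P(\beta_i)$ and $Q(\delta l)$, where
\[
 P(t)=Y_{11}+2Y_{12}t+Y_{22}t^2,\qquad Q(t)=(Y_{11}+Ty)t^2+2Y_{12}t+Y_{22}+y .
\]
The functional $\Lambda$ must satisfy $P(t)=t^4$ at $\beta_{i-1}$ and $\beta_i$, and $Q(t)=0$ at $\delta(l-1)$ and $\delta l$. Replace the last equation by a divided difference. As $\delta\to0$, the two equations for $Q$ tend to $Q(0)=Q'(0)=0$. The limiting system is non-singular, and its solution is given by
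\[
 Y_{12}=0,\qquad y=-Y_{22},\qquad t^4-P(t)=(t^2-i^2)\big(t^2-(i+1)^2\big).
\]
This proves (a) for small $\delta$. In the limit, $P(t)<t^4$ at all other cheap points. Moreover, $Y_{11}<0$ and $y<0$, so $Q$ is strictly concave for small $\delta$. It is then negative at all other expensive points, which proves (c).

For (b), observe that
\[
 \bM_0=\frac{i+1}{2i+1}\,\bg_{i-1}\bg_{i-1}^\top+\frac i{2i+1}\,\bg_i\bg_i^\top+\big(T-i(i+1)\big)\diag(0,1).
\]
The three matrices on the right form a basis of $\Sym^2$, and the coefficients are positive. They remain positive for small $\delta$ if $\diag(0,1)$ is replaced by the mean of the matrices of the two expensive points in $I$. Hence (b) holds for some $z$.

By \eqref{eq:range} and Proposition \ref{prop:embed}, each of the $q^2$ sets $I$ is the optimal support at a non-degenerate budget in $(c_-,c_+)$, in a single instance with $2q+2$ points.

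\section{Additional remarks}\label{sec:remarks}

\subsection{Equality constraints and stratified designs}
Both constraints are tight at a non-degenerate budget. Theorems \ref{thm:even} and \ref{thm:two} therefore also hold for the equality-constrained problem of \cite{HB}. With two costs, that problem prescribes the total weight $(c_+-b)/(c_+-c_-)$ of the cheap points, so it is a stratified problem in the sense of \cite{Har}. Thus, for $m\ge2$, varying the proportion between just two strata can produce $q^k$ optimal supports.

\subsection{Perturbations of the data}
In the proof of Proposition \ref{prop:embed}, the optimal design and its certificate are determined by non-singular linear systems, and all other requirements are strict inequalities. The supports in Theorems \ref{thm:even} and \ref{thm:two} therefore persist under all sufficiently small perturbations of the regressors and the costs.

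\subsection{Nearly optimal designs}
The lower bounds do not extend to a fixed loss of efficiency. By homogeneity, a design that is optimal for $b$ has efficiency at least $b/b'$ for any $b'\ge b$. Below $c_{\min}:=\min_xc_x$ and above $c_{\max}:=\max_xc_x$, only one constraint matters. Hence $1+\lceil\log(c_{\max}/c_{\min})/\log(1+\epsilon)\rceil$ supports suffice for efficiency $1/(1+\epsilon)$ at all budgets. Our results limit exact case-by-case solutions, exact path-following methods, and deletion rules that must retain the optimal support.

\subsection{Specific regression models}
If the matrices $\ff(x)\ff^\top(x)$ span a space of dimension $D'<D$, the proof of Theorem \ref{thm:upper} applies within that space. It gives $O(n^{\lceil D'/2\rceil})$ regimes for fixed $m$. For the quadratic model in two factors used in \cite{HB}, we have $D'=15$. We have not determined the exact exponent for this or any other prescribed model with $D'<D$.

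\subsection{Other criteria}
The $q^k$ distinct optimal supports of Theorem \ref{thm:even} can also be obtained for Kiefer's criteria $\phi_p$ with $-\infty<p<1$, including $A$-optimality. Replace $\bM_0^{-1}/m$ by $\bM_0^{p-1}/\tr\bM_0^p$ in \eqref{eq:columns} and in the proof of Proposition \ref{prop:embed}. In that proof, use the matrix H\"older inequality (\cite{Puk}, Chapter 6), by which $\phi_p(\bM)/\tr(\bH\bM)$ is maximal exactly at the positive multiples of $\bH^{1/(p-1)}$. Accordingly, take for $\bM^*$ the multiple with $\tr(\bH\bM^*)=1+\lambda b$.

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use two known results. First, by the upper bound theorem (\cite{McM}, \cite{Sta}), a triangulated $(d-1)$-sphere with $v$ vertices has at most
\[
 \binom{v-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{v-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}
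\]
facets. Second, by \cite{Mil}, a subset of $\R^v$ defined by polynomial equations of degree at most two has at most $2\cdot3^{v-1}$ connected components.

Let $b^*$ be the least cost of a design that is optimal under the size constraint alone. Then $[b^*,\infty)$ is a regime. For $b<b^*$, every optimal design has cost exactly $b$; otherwise, by concavity, it would be optimal under the size constraint alone. Let $\bM_b$ be the optimal information matrix. The optimal value is concave in $b>0$ and hence continuous. Limits of optimal designs are thus optimal, and the uniqueness of $\bM_b$ implies that it is continuous in $b$.

Let $K\subset\Sym^m\times\R$ be the convex hull of the origin and the points $(\ff(x)\ff^\top(x),c_x)$. For $b<b^*$, the point $p(b):=(\bM_b,b)$ is the unique maximizer of the determinant among the points of $K$ with last coordinate $b$. In particular, it is not an interior point of $K$ in $\Sym^m\times\R$.

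Let $K':=K$ if $\dim K=D+1$, and otherwise let $K'$ be a pyramid with base $K$. Then $p(b)$ lies in the relative boundary of $K'$. Triangulate this boundary without new vertices, and let $\Sigma$ be the set of its simplices, of all dimensions, that lie in $K$. The polytope $K'$ has at most $n+2$ vertices and dimension at most $D+1\le2k+1$. Hence
\[
 |\Sigma|\le2^{D+2}\sum_{j\le k}\binom{n+2}j\le2^{D+2}\Big(\frac{e(n+2)}k\Big)^k .
\]

Take $\sigma\in\Sigma$, with vertices $(\bF_i,z_i)$; there are at most $D+1$ of them. Let $T_\sigma$ be the set of $b$ for which the maximum of the determinant over the points of $\sigma$ with last coordinate $b$ is positive and is attained in the relative interior of $\sigma$. By the concavity of $\log\det$, we have $b\in T_\sigma$ if and only if the Lagrange system
\begin{gather*}
 u_i=r_i^2,\qquad r_ir_i'=1,\qquad\sum_iu_i=1,\qquad\sum_iu_iz_i=b,\\
 \bH\sum_iu_i\bF_i=\mathbf I_m,\qquad\tr(\bH\bF_i)=\mu+\lambda z_i
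\end{gather*}
has a real solution with $\bH\in\Sym^m$. The first two equations express $u_i>0$. Including $b$, there are at most $4D+6$ unknowns. Hence $T_\sigma$ is a union of at most $2\cdot3^{4D+5}$ intervals. The set $Z$ of the boundary points of all the sets $T_\sigma$ therefore has at most $4\cdot3^{4D+5}|\Sigma|$ elements.

Let $\sigma(b)\in\Sigma$ be the simplex that contains $p(b)$ in its relative interior. We claim that $\sigma(b)$ is locally constant on $(0,b^*)\setminus Z$. Suppose that $b_t\to b\in(0,b^*)$ and $\sigma(b_t)=\sigma\ne\sigma(b)$ for all $t$. Then $b_t\in T_\sigma$. By continuity, $p(b)$ lies in a proper face of $\sigma$. It is the unique maximizer at the level $b$, so $b\notin T_\sigma$. Thus $b\in Z$, which proves the claim.

Associate with each non-zero vertex of $K$ one design point that gives it. The barycentric coordinates of $p(b)$ in $\sigma(b)$ then define an optimal design whose support depends only on $\sigma(b)$. Consequently, there are at most $2|Z|+2$ regimes. Since $D\le2k$ and $n\ge k$, this is at most $(Cn/k)^k$ for an absolute constant $C$.
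\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Put $p_x:=\ell_x+\eta a_x$ and $\bA_x^\eta:=(\bg_x\bg_x^\top,\gamma(c_x)p_x)$. For small $\eta$, we have $p_x>0$, and $I$ is a strict basis for these columns too. Thus there are $\bY\in\Sym^m$ and $y\in\R$, bounded as $\eta\to0$, such that
\[
 \bg_x^\top\bY\bg_x+y\,\gamma(c_x)p_x\le a_x ,
\]
with equality exactly on $I$. Multiply by $\eta$, add $\ell_x$, and multiply by $(1+c_x)/p_x$. With $\bH:=\bM_0^{-1}/m+\eta\bY$ and $\lambda:=1-\eta y$, we obtain
\begin{equation}\label{eq:dual}
 \ff^\top(x)\bH\ff(x)\le1+\lambda c_x ,
\end{equation}
again with equality exactly on $I$. For small $\eta$, the matrix $\bH$ is positive definite and $\lambda>0$. By the inequality of arithmetic and geometric means, every feasible design satisfies
\[
 m\,{\det}^{1/m}(\bH)\,\phi(\bw)\le\tr(\bH\bM(\bw))\le1+\lambda b .
\]
Equality holds throughout if and only if $\bw$ vanishes outside $I$, both constraints are tight, and $\bM(\bw)=\bM^*:=(1+\lambda b)\bH^{-1}/m$.

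It remains to show that exactly one design has these properties, and that it is positive on $I$. Write $w_x=\omega_xp_x/(1+c_x)$. The conditions on the information matrix and on the cost become
\[
 \sum_{x\in I}\omega_x\bA_x^\eta=(\bM^*,b).
\]
This system has a unique solution. As $\eta\to0$, its right-hand side tends to $(1+b)(\bM_0,\gamma(b))$, so the solution is positive for small $\eta$. The equalities in \eqref{eq:dual} give $\sum_xw_x+\lambda b=\tr(\bH\bM^*)=1+\lambda b$, so the design has size one. Finally, \eqref{eq:dual} is the same as \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
Let $I$ be the set in the statement. For any right-hand side, the system \eqref{eq:LP} restricted to $I$ can be solved uniquely, one stage after another. Indeed, at stage $j$ the sums $\sum_i\omega_{j,i}$ and $\sum_i\alpha_{j,i}\omega_{j,i}$ are already known, and the two available values $\alpha_{j,i}$ are different. This proves (a). For the actual target, the two weights of stage $j$ are the barycentric coordinates of $s_j$ in $[\alpha_{j,i_j-1},\alpha_{j,i_j}]$, which proves (b).

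Put $a_{j,i}:=\epsilon^j\alpha_{j,i}^2$. Take $(j,i)\notin I$ and expand its column in the basis by the same procedure. The coefficients do not depend on $\epsilon$. They vanish at the stages before $j$, and at stage $j$ they are the affine coordinates of $\alpha_{j,i}$ with respect to $\alpha_{j,i_j-1}$ and $\alpha_{j,i_j}$. Therefore
\[
 a_{j,i}-\Lambda(\bA_{j,i})=\epsilon^j(\alpha_{j,i}-\alpha_{j,i_j-1})(\alpha_{j,i}-\alpha_{j,i_j})+O(\epsilon^{j+1}).
\]
The leading coefficient is positive. There are finitely many choices of $I$ and $(j,i)$, so one small $\epsilon>0$ gives (c) for all of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Write $D_m$ and $k_m$ to show the dependence on $m$. For $m=1$, take $\bv_1=1$. Assume the lemma for $m$, and put $l:=k_{m+1}-m$. We have $l\ge1$, because $k_2=2$ and $D_{m+1}/2\ge m+1$ for $m\ge2$. From $2k_{m+1}-1\le D_{m+1}=D_m+m+1$, we get
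\begin{equation}\label{eq:room}
 (2l-1)+(m-1)\le D_m .
\end{equation}
In particular, $l\le k_m$. Keep the first $l$ vectors $\bv_1,\dots,\bv_l\in\R^m$ given by the induction hypothesis.

Choose $\bh_1,\dots,\bh_{m-1}\in\R^m$ with two properties. First, $\bv_l,\bh_1,\dots,\bh_{m-1}$ is a basis of $\R^m$. Second, the matrices
\begin{equation}\label{eq:old}
 \bV_1,\dots,\bV_l,\quad\bW_1,\dots,\bW_{l-1},\quad\bh_1\bh_1^\top,\dots,\bh_{m-1}\bh_{m-1}^\top
\end{equation}
are independent. The second property can be achieved by \eqref{eq:room}, since rank-one matrices span $\Sym^m$. Each property fails only on a proper algebraic set, so both can be achieved at once.

Regard $\R^m$ as the subspace of $\R^{m+1}$ with last coordinate zero, and let $\be$ be the last unit vector. Define
\[
 \bv_{l+1}:=\be,\qquad\bv_{l+i+1}:=\bv_{l+i}+\bh_i\quad(1\le i<m).
\]
We now have $l+m=k_{m+1}$ vectors. Let $\mathcal L$ be the span of their matrices $\bV_j$ and $\bW_j$. Since $\bh_i\bh_i^\top=\bV_{l+i}+\bV_{l+i+1}-\bW_{l+i}$, the $2l+m-2$ matrices \eqref{eq:old} lie in the kernel of the map $\bM\mapsto\bM\be$ on $\mathcal L$. The image of this map contains $\bW_l\be=\bv_l$ and $\bV_{l+i}\be=\bv_{l+i}$ for $1\le i\le m$. These vectors span $\R^{m+1}$. Hence
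\[
 \dim\mathcal L\ge(2l+m-2)+(m+1)=2k_{m+1}-1,
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}]
Use the values \eqref{eq:standard}, the penalties of Lemma \ref{lem:fold} and the vectors \eqref{eq:g}. Let $\bM_0:=\bV_1+\dots+\bV_k+\bV_*$, and let $\kappa\in\{k,k+1\}$ be the number of terms in this sum. The vectors $\bv_j,\bv_*$ span $\R^m$, because the matrices built from them span $\Sym^m$. So $\bM_0$ is positive definite.

Define the costs by $\gamma(c_x)\ell_x=\delta z_x$, where
\[
 z_{1,i}:=\kappa^{-1}+2+\alpha_{1,i},\qquad z_x:=\kappa^{-1}\ \text{ for all other }x .
\]
This gives positive costs for small $\delta>0$, since $z_x>0$ and each $\ell_x$ has a positive limit.

Describe $(\bM,z)\in\Sym^m\times\R$ by the coefficients of $\bM$ in the basis $\bV_j,\bV_*,\delta\bW_j$, together with
\[
 z/\delta-2\mu_1-\kappa^{-1}(\mu_1+\dots+\mu_k+\mu_*),
\]
where $\mu_j$ and $\mu_*$ are the coefficients of $\bV_j$ and $\bV_*$. The remainder in \eqref{eq:expansion} has coefficients $O(\delta)$ in this basis. Therefore, in these coordinates, the columns \eqref{eq:columns} converge to the columns of \eqref{eq:LP} as $\delta\to0$. The target $(\bM_0,\gamma(2\delta b_r))$ converges to the target of \eqref{eq:LP} with $s=2b_r-3$.

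The values $2b_r-3$ are the midpoints of the $q^k$ equal subintervals of $[-1,1]$, so they have pairwise different addresses. Fix $\delta$ so small that all $q^k$ bases of Lemma \ref{lem:fold} remain strict. By Proposition \ref{prop:embed}, for small $\eta$ they are the optimal supports at the non-degenerate budgets $2\delta b_r$. Dividing all costs and budgets by $2\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The case $m=2$ was settled in Section \ref{sec:example}. Let $m\ge3$ and $\bM':=\bV_2+\dots+\bV_k+\bV_*$. This matrix is positive definite. Otherwise, $\bv_2,\dots,\bv_k,\bv_*$ would lie in a hyperplane. All basis matrices except $\bV_1$ and $\bW_1$ would then lie in a subspace of $\Sym^m$ of codimension $m\ge3$, which is impossible.

Adding a multiple of $\bv_2$ to $\bv_1$ does not change the span of $\bV_1,\bW_1,\bV_2$. We may thus assume that $\bv_1^\top(\bM')^{-1}\bv_2=0$. Put $\bM_0:=\delta\bV_1+\bM'$. Then $\bM_0^{-1}\bv_2=(\bM')^{-1}\bv_2$. Hence $\bv_1^\top\bM_0^{-1}\bv_2=0$, the number $h_2:=\bv_2^\top\bM_0^{-1}\bv_2>0$ does not depend on $\delta$, and $h_1:=\bv_1^\top\bM_0^{-1}\bv_1$ is bounded as $\delta\to0$.

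For the stages $j\ge2$, keep \eqref{eq:standard} and \eqref{eq:g}. Give these points, and the point $*$, the cost $c_+$. For the first stage, use the cost $c_-$ and
\[
 \beta_{1,i}:=(-1)^i(i+1),\qquad\alpha_{1,i}:=\beta_{1,i}^2,\qquad\bg_{1,i}:=\sqrt\delta\,(\bv_1+\beta_{1,i}\bv_2).
\]
The image of the interior of each linear piece of $\psi_1$ contains $(-1,1)$, so all $q^k$ addresses occur. Choose one value $s$ for each address, and take the penalties of Lemma \ref{lem:fold}. We have
\[
 \bg_{1,i}\bg_{1,i}^\top=\delta\bV_1+\beta_{1,i}\,\delta\bW_1+\delta\alpha_{1,i}\bV_2,\qquad m\ell_{1,i}=\delta(h_1+\alpha_{1,i}h_2).
\]

Describe $(\bM,z)$ by the coefficients of $\bM$ in the basis $\delta\bV_1,\bV_2,\dots,\bV_k,\bV_*,\delta\bW_1,\dots,\delta\bW_{k-1}$, together with
\[
 \zeta(\bM,z):=\frac1{h_2}\left(\frac{\gamma(c_+)\tr(\bM_0^{-1}\bM)-mz}{\delta\,(\gamma(c_+)-\gamma(c_-))}-h_1\mu_1\right),
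\]
where $\mu_1$ is the coefficient of $\delta\bV_1$. For a cheap column, the first term in the parentheses equals $m\ell_{1,i}/\delta$ and $\mu_1=1$, so $\zeta(\bA_{1,i})=\alpha_{1,i}$. For an expensive column, the first term vanishes and $\mu_1=O(\delta)$, so $\zeta(\bA_x)=O(\delta)$. Together with \eqref{eq:expansion}, this shows that the columns converge to those of \eqref{eq:LP}.

For each chosen $s$, define $z$ by $\zeta(\bM_0,z)=s$. In the new coordinates, $(\bM_0,z)$ is exactly the target of \eqref{eq:LP}. Hence all $q^k$ bases are strict for small $\delta$. Each of them contains points of both costs, and the theorem follows from \eqref{eq:range} and Proposition \ref{prop:embed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We reduce from the satisfiability of a formula in conjunctive normal form with $p$ variables.

\emph{A circuit.} For $s\in\R$, put $u_p:=s$ and $u_{i-1}:=2^{i-1}-|u_i|$ for $i=p,\dots,2$. Give the $i$-th variable the value $u_i$ and its negation the value $-u_i$. Let $F(s)$ be the minimum, over the clauses, of the largest value of a literal in the clause. If the formula is unsatisfiable, then $F(s)\le0$ for all $s$. On the other hand, every sign pattern is realized by odd integers $u_i$ with $|u_i|<2^i$: start with $u_1=\pm1$ and use $|u_i|=2^{i-1}-u_{i-1}$. So if the formula is satisfiable, then $F(s)\ge1$ for some $|s|\le2^p$.

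We compute successively the values $\pm u_i$, the negatives of the clause maxima, $F$, and finally $\min(-F,-\frac12)$. Each of them is a minimum of terms of the form ``a constant'' or ``a constant minus an earlier value''. Add $L:=2^{p+2}$ to every value. We obtain variables $y_0=L+s,y_1,\dots,y_J$ satisfying
\begin{equation}\label{eq:gates}
 y_j=\min_{e\in E_j}\big(\bar\rho_e-y_{\pi(e)}\big),\qquad j=1,\dots,J,
\end{equation}
where the sets $E_j$ are disjoint, $\pi(e)<j$, and the term $y_{\pi(e)}$ may be absent. For $|s|\le2^p+1$, all $y_j$ lie in $[L/2,3L/2]$.

Associate with each $e\in E_j$ a \emph{row} $y_j+y_{\pi(e)}+\sigma_e=\bar\rho_e$, where $\sigma_e\ge0$ is a slack variable. Add rows $y_j+\sigma_e=4L$ until each of $y_0,\dots,y_J$ occurs in exactly $d^2$ rows, for a polynomially bounded integer $d$. For $j\ge1$, include these rows in $E_j$; they never attain the minimum. Let $m$ be the number of rows, and let $\mathbf a_j\in\{0,1\}^m$ indicate the rows that contain $y_j$. Note that $0<\bar\rho_e\le4L$. Let $e^*$ be the row of the constant $-\frac12$ in the last minimum. Its slack is $\max(0,F(s)-\frac12)$.

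\emph{The instance.} Let $\bh$ run through the rows of a Sylvester--Hadamard matrix of order between $m$ and $2m$, truncated to $m$ coordinates. For each $j$ and $\bh$, take a design point whose regressor is $\kappa_j/d$ times the componentwise product of $\bh$ and $\mathbf a_j$. Here $\kappa_0:=2$ and $\kappa_j:=1$ for $j\ge1$. For each row $e$, take a design point whose regressor is the $e$-th unit vector. Let $x^*$ be the point of the row $e^*$.

Given a design, let $y_j$ be $\kappa_j^2/d^2$ times the total weight of the points belonging to $j$, and let $\sigma_e$ be the weight of the point $e$. The diagonal of the information matrix is $\rho=\sum_jy_j\mathbf a_j+\sigma$. By Hadamard's inequality, the determinant is at most $\prod_e\rho_e$. Equality holds if the weights are spread evenly over $\bh$. The costs will not depend on $\bh$, so every optimal design maximizes $\prod_e\rho_e$ over the feasible pairs $(y,\sigma)$.

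Put $\Gamma:=12L$ and $\xi_e:=\rho_e/\bar\rho_e$. The size of a design is given by the first identity below, and we define the costs by the second:
\begin{equation}\label{eq:sizecost}
 \text{size}=\sum_e\rho_e-\tfrac34d^2y_0,\qquad
 \text{size}+\text{cost}=\Gamma\sum_e\xi_e-\eta\sum_{j\ge1}3^{-j}y_j .
\end{equation}
Since $\Gamma/\bar\rho_e\ge3$, all costs are positive for $0<\eta<1$. By homogeneity, we may replace the limits $1$ and $b$ by
\[
 N(s):=\sum_e\bar\rho_e-\tfrac34d^2(L+s),\qquad B(s):=\Gamma m-N(s).
\]
For $|s|\le2^p+1$, the solution of \eqref{eq:gates} with $y_0=L+s$ gives a feasible design with $\rho=\bar\rho$ and size $N(s)$. We call it the \emph{nominal} design. In particular, $0<N(s)<\Gamma m$. The budget $B(s)/N(s)$ increases with $s$. As the input interval, we take its range over $|s|\le2^p$.

\emph{Optimal designs.} Fix $|s|\le2^p$ and an optimal design. Comparison with the nominal design gives $\prod_e\xi_e\ge1$. The sum $\sum_{j\ge1}3^{-j}y_j$ is at most the size, and hence at most $\Gamma m$. Therefore, \eqref{eq:sizecost} yields
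\begin{equation}\label{eq:near}
 m\le\sum_e\xi_e\le m(1+\eta),\qquad N(s)-\eta\Gamma m\le\text{size}\le N(s).
\end{equation}
Since $(\sqrt t-1)^2\le t-1-\log t$, we obtain $\sum_e(\sqrt{\xi_e}-1)^2\le m\eta$. Combining this with \eqref{eq:near} and the first identity in \eqref{eq:sizecost}, we can choose a rational $\eta<1/(2\Gamma m)$, with polynomially many digits and independent of $s$, such that
\[
 |\rho_e-\bar\rho_e|\le\theta\ \text{ for all }e,\qquad|y_0-L-s|\le\theta,\qquad\text{where }\theta:=\frac1{4(J+2)} .
\]
Let $\hat y$ be the solution of \eqref{eq:gates} with $\rho$ in place of $\bar\rho$ and with $\hat y_0=y_0$. By induction, $\hat y_j$ differs from its nominal value by at most $(j+1)\theta$. In particular, it is positive.

We claim that $y=\hat y$. Put $\Delta_j:=\min_{e\in E_j}(\rho_e-y_{\pi(e)})-y_j\ge0$. By induction,
\[
 |y_j-\hat y_j|\le\sum_{i\le j}\Delta_i,\qquad y_j-\hat y_j\le-\Delta_j+\sum_{i<j}\Delta_i .
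\]
It follows that $\sum_j3^{-j}(y_j-\hat y_j)\le-\frac12\sum_j3^{-j}\Delta_j$. Suppose that $y\ne\hat y$. Replace $y$ by $\hat y$ and adjust the slacks so that $\rho$ is unchanged. By \eqref{eq:sizecost}, this keeps the size and strictly lowers the cost. We obtain an optimal design for which the cost constraint is not tight, so it is optimal under the size constraint alone. By \eqref{eq:near}, the geometric mean of its values $\xi_e$ is at most $1+\eta$. However, the nominal design for $s+1$, rescaled to the size $N(s)$, has
\[
 \xi_e=\frac{N(s)}{N(s+1)}\ge1+\frac3{4\Gamma m}>1+\eta\qquad\text{for all }e .
\]
This contradiction proves the claim.

Consequently, the weight of $x^*$ equals $\max(0,F(s)-\frac12+\vartheta)$ for some $|\vartheta|\le(J+2)\theta=\frac14$. If the formula is unsatisfiable, this weight is zero for every budget in the interval and every optimal design. If the formula is satisfiable, the weight is positive for some budget in the interval. The instance can be constructed in polynomial time, which completes the proof.
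\end{proof}

\end{document}
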